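# On the Amount of Missing Information that a Condorcet Rule Can Tolerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Possible Winner problem asks whether a profile of partial votes can be completed so that a given candidate wins. Dey and Misra showed that two undetermined pairs per vote make it NP-complete for the Copeland and maximin rules. We ask whether this low tolerance is forced by the Condorcet principle, and find that the answer depends on how the principle treats ties.

Suppose a rule elects only unbeaten candidates whenever the strict majority relation is acyclic. Then its Possible Winner problem is NP-hard under Turing reductions with two undetermined pairs per vote. In contrast, the rule that elects the Condorcet winner if there is one, and the plurality winners otherwise, admits a polynomial time algorithm for arbitrary unweighted partial votes. The algorithm rests on a dictatorship theorem: if every completion of a partial profile has a Condorcet winner, then either at most two candidates occur as that winner, or a single voter chooses it.

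**Keywords:** Computational Social Choice, Possible Winner, Condorcet Paradox, Maxflow

## 1 Introduction

Agents who take a joint decision by voting often cannot compare every pair of candidates. Their votes are then partial orders, and one wants to know who can still win. This is the Possible Winner problem of Konczak and Lang [9].

Few voting rules are known to make the problem easy. Among pure scoring rules, it is in P for plurality and veto and NP-complete otherwise [3, 5]. Xia and Conitzer [14] showed that the co-winner version is in P for plurality with runoff. They also showed that it is NP-complete for Copeland, maximin, ranked pairs and balanced voting trees, even if the number $t$ of undetermined pairs per vote is bounded by a constant. Dey and Misra [7] studied the exact value of $t$ at which hardness begins. For maximin, Copeland$^0$ and Copeland$^1$, it is $t=2$.

All the Condorcet-consistent rules in these results are hard. Yet Condorcet winners themselves are easy to handle: possible and necessary Condorcet winners can be found in polynomial time [9]. Walsh [13] gave a polynomial time test that reports whether a fixed candidate is the Condorcet winner in every completion, whether no completion has one, or neither. The last answer leaves open whether *some* completion has no Condorcet winner. This matters for a voting rule, which must elect someone in such a completion too. The difficulty comes from transitivity, since raising a candidate in a vote also raises everyone known to be above it. That effect is absent from the partial tournaments of Aziz et al. [1].

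We therefore ask how many undetermined pairs a Condorcet-consistent rule can tolerate, and whether there is a general reason for hardness at $t=2$.

### 1.1 Our Contribution

Votes are unweighted throughout, and the numbers of voters and candidates are unbounded.

- Call a rule *acyclically consistent* if it elects only unbeaten candidates whenever the strict majority relation is acyclic. For every such rule, Possible Winner is NP-hard under Turing reductions when $t\ge 2$ [Theorem 1]. The hard instances have an even number of voters. The value 2 is optimal for this class unless P = NP, because maximin belongs to it and is easy for $t=1$ [7].
- If every completion has a Condorcet winner, then there are at most two possible Condorcet winners or there is a dictator [Theorem 2].
- For the Condorcet–plurality rule, Possible Winner is in P with no bound on $t$ [Theorem 6]. This is our main result. We know of no earlier Condorcet-consistent rule with such an algorithm.
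- One can decide in polynomial time whether some completion has no Condorcet winner, even under upper bounds on the plurality scores [Theorem 7].

| Voting rules | Hard | Polynomial time |
|---|---|---|
| Maximin, Copeland$^{0}$, Copeland$^{1}$ | $t\ge2$ [7] | $t\le1$ [7] |
| Every acyclically consistent rule | $t\ge2$, Turing reductions [Theorem 1] | |
| Condorcet–plurality | | every $t$ [Theorem 6] |

*Table 1: Our results and the closest earlier ones.*

The polynomials bounding our running times have very large degree, which we have not tried to reduce.

## 2 Preliminaries

There are $n$ voters and a set $\mathcal C$ of candidates. A *profile* $R$ consists of one linear order on $\mathcal C$ per voter. A *voting rule* maps each profile to a nonempty set of winners. The *margin* $D_R(x,y)$ is the number of voters who rank $x$ above $y$ minus the number who rank $y$ above $x$. We say that $x$ *beats* $y$ if $D_R(x,y)>0$. A *Condorcet winner* beats all other candidates, and a rule is *Condorcet-consistent* if it elects that candidate alone whenever one exists.

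**Acyclically consistent rules.** These elect only unbeaten candidates whenever the relation "beats" is acyclic. It follows directly from their definitions that maximin, Schulze, ranked pairs and Kemeny are examples.

**Condorcet–plurality.** This rule elects the Condorcet winner if there is one, and otherwise the candidates with the most first places. It is Black's rule [6] with plurality in place of Borda. It is anonymous, neutral, monotone and Pareto efficient.

**Partial votes.** A *partial profile* $P=(P_1,\dots,P_n)$ consists of strict partial orders. We write $x\succ_i y$ if $P_i$ places $x$ above $y$. A pair is *undetermined* in $P_i$ if it is incomparable, and an *antichain* is a set of pairwise incomparable candidates. A *completion* of $P$ replaces each $P_i$ by a linear extension. We use three standard facts.

- **(F1)** A linear order on a subset of $\mathcal C$ that is consistent with $P_i$ is induced by some linear extension of $P_i$.
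- **(F2)** Any two linear extensions of $P_i$ are joined by a sequence of linear extensions in which each step swaps two adjacent candidates.
- **(F3)** Some linear extension places $x$ *as high as possible*, that is, below only the candidates $y\succ_i x$.

**Definition ($r$–Possible Winner).** Given a partial profile $P$ and a candidate $c$, is there a completion $R$ with $c\in r(R)$?

Two profiles are *close* if each margin differs by at most 2 between them, and each candidate's margin increases against at most one candidate and decreases against at most one. For example, one swap of adjacent candidates produces a close profile. For even $n$ all margins are even, so close profiles cannot have different Condorcet winners.

## 3 Results

We begin with the hardness result. We then describe the partial profiles that guarantee a Condorcet winner, and use this description in the algorithm.

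### 3.1 Acyclically Consistent Voting Rules

We reduce from $(3,B2)$-SAT, the restriction of 3-SAT in which every literal occurs exactly twice. It is NP-complete [4]. The construction uses the idea of forbidden transitions in a graph, as in [11].

**Theorem 1.** *For every acyclically consistent rule $r$, the $r$–Possible Winner problem is NP-hard under polynomial time Turing reductions, even if every vote has at most two undetermined pairs.*

*Proof.* Let $\varphi$ be an instance of $(3,B2)$-SAT. Number its variables and clauses together as $1,\dots,K$. The candidates are $u_k,v_k$ for $1\le k\le K$, and $o_\lambda,o'_\lambda,w_\lambda$ for every literal $\lambda$. We identify $o_\lambda$ and $o'_\lambda$ with the two occurrences of $\lambda$. Define a digraph $G$ consisting of:

- *links* $v_k\to u_{k+1}$, with indices modulo $K$;
- a *variable track* $u_k\to o_\lambda\to w_\lambda\to o'_\lambda\to v_k$ for each of the two literals $\lambda$ of each variable $k$;
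- a *clause track* $u_k\to o\to v_k$ for each occurrence $o$ in each clause $k$.

Each occurrence $o$ lies on two tracks, say as $p\to o\to q$ and $p'\to o\to q'$. Take the base votes
$$\text{others}\succ q'\succ o\succ p\qquad\text{and}\qquad \text{others}\succ q\succ o\succ p',$$
and in each of them leave undetermined the two pairs formed by $o$ and its neighbours. The first vote can then support $p\to o$ or $o\to q'$, but not both. The second can support $p'\to o$ or $o\to q$, but not both. Each track arc is undetermined in exactly one of these votes.

For every literal $\lambda$, take an *extra* base vote $\text{others}\succ w_\lambda\succ o'_\lambda$ and leave its last pair undetermined. Finally, add complete votes so that, together with the base votes, every link has margin 2 and all other pairs are tied. The reverses of the base votes and two votes per link suffice [10]. Call the resulting partial profile $P$.

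In a completion of $P$, the relation "beats" consists of exactly the following arcs:

- the links;
- the track arcs supported by their votes, where $w_\lambda\to o'_\lambda$ also needs the support of the extra vote;
- the arcs $o'_\lambda\to w_\lambda$ supported by both votes in which that pair is undetermined.

For each ordered pair $(y,x)$, obtain $P^{yx}$ by adding $y\succ x$, with its transitive consequences, to every vote in which the pair is undetermined. This fixes the margin of $y$ over $x$. If that margin is positive, ask whether $x$ is a possible winner of $P^{yx}$. We claim that $\varphi$ is satisfiable if and only if some answer is Yes.

In the forward direction, fix a satisfying assignment. For a false literal, let the votes of its occurrences and its extra vote support its variable track. For a true literal $\lambda$, let the votes of its occurrences support their clause tracks, and let the extra vote support $o'_\lambda\to w_\lambda$. In the resulting completion $R$, every candidate is beaten. Choose $x\in r(R)$ and a candidate $y$ who beats $x$. By the list above, $R$ ranks $y$ above $x$ wherever the pair was undetermined. Hence $R$ completes $P^{yx}$, and that query has answer Yes.

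In the reverse direction, a beaten candidate wins in some completion. By acyclic consistency, "beats" has a simple cycle in that completion. The cycle cannot use an arc $o'_\lambda\to w_\lambda$, since $w_\lambda$ would then beat nobody. So it lies in $G$. It cannot change tracks at an occurrence, so it uses one track of every variable and every clause. Set to false the literals whose variable tracks it uses. As the cycle is simple, the occurrence it visits in each clause belongs to a true literal. ∎

### 3.2 Partial Profiles that Guarantee a Condorcet Winner

The next theorem resembles the Gibbard–Satterthwaite theorem [8], and its proof borrows the idea of following a pivotal voter [2].

**Theorem 2.** *Suppose every completion of $P$ has a Condorcet winner, and let $W$ be the set of these winners. If $n$ is even, then $|W|=1$. If $n$ is odd and $|W|\ge3$, then there is a voter $\ell$ such that, in every completion, the other votes are tied on every pair from $W$ and the Condorcet winner is $\ell$'s favourite member of $W$.*

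The second case does occur: take one empty vote and any number of pairs of opposite complete votes.

A set $T$ with $|T|\ge2$ is a *frame for voter $\ell$* in a completion $R$ if:

- $T$ is an antichain of $P_\ell$ and occupies consecutive positions in $R_\ell$;
- the other $n-1$ votes are tied on every pair from $T$;
- every member of $T$ beats every candidate outside $T$.

Reordering $T$ within $R_\ell$ gives a completion in which $T$ is still a frame. The first member of $T$ is the Condorcet winner.

**Lemma 3.** *Let $T$ be a frame for $\ell$. Make one of the following changes, and assume that afterwards every reordering of $T$ in vote $\ell$ yields a Condorcet winner.*

*(a) Replace the other $n-1$ votes by a close profile. If $|T|=2$, require that they remain tied on $T$. Then $T$ is still a frame.*

*(b) In vote $\ell$, take a candidate $z$ below $T$ such that every $y\succ_\ell z$ is above $T$, and move $z$ directly above $T$. Then $T$ or $T\cup\{z\}$ is a frame.*

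*Proof.* (a) Each candidate outside $T$ improves against at most one member of $T$, so it is still beaten.

Suppose the margin of $x$ over $y$ has increased for some $x,y\in T$. Then $|T|\ge3$. Order $T$ with $y$ first and some $z\notin\{x,y\}$ second. Now $x$ beats $y$. By closeness, $z$ beats $x$, and $y$ beats every member of $T\setminus\{x,y\}$. So there is no Condorcet winner, a contradiction. Hence the ties within $T$ persist.

If an outside candidate now beats some $x\in T$, then placing $x$ first in $T$ again leaves every candidate beaten. So $T$ is a frame.

(b) The new vote extends $P_\ell$, and only margins involving $z$ have changed. If $T$ is no longer a frame, then $z$ beats some $x\in T$. Place $x$ first in $T$. Then $x$ beats everyone except $z$, so $z$ is the Condorcet winner. A change in one vote has thus reversed the contest between $z$ and each member of $T$, so the other votes are tied on these pairs. Also, $z$ is incomparable to all of $T$, since it appears on both sides of $T$ in linear extensions. Hence $T\cup\{z\}$ is a frame. ∎

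**Lemma 4.** *Let $P_\ell$ be a partial vote. Let $\mathcal S$ be a set of profiles of the other voters, any two of which are joined within $\mathcal S$ by a sequence of consecutively close profiles. Suppose every profile formed from an extension of $P_\ell$ and a member of $\mathcal S$ has a Condorcet winner, and one of them has a frame for $\ell$ of size at least 3.*

*Then there is an antichain $T$ of $P_\ell$ with $|T|\ge3$ such that every member of $\mathcal S$ is tied on $T$, and the Condorcet winner is always $\ell$'s favourite member of $T$.*

*Proof.* Start from a profile with a largest frame $T$ for $\ell$, and let $R$ be any of the profiles considered. By Lemma 3(a), we can change the other votes into those of $R$ while $T$ remains a frame. In particular, those votes are tied on $T$.

Let $x$ be the highest member of $T$ in $R_\ell$, and let $Z$ be the set of candidates above $x$ in $R_\ell$. Go through $Z$ from the top of $R_\ell$ downwards, moving each member that is currently below $T$ directly above $T$. Lemma 3(b) applies to each move, and $T$ remains a frame by maximality. Finally, place $x$ first in $T$.

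Now $x$ is the Condorcet winner even though vote $\ell$ ranks all of $Z$ above $x$. Its margins in $R$ are at least as large, so it is the Condorcet winner of $R$. ∎

**Lemma 5.** *If $n$ is odd, every completion of $P$ has a Condorcet winner, and at least three different winners occur, then some completion has a frame of size at least 3.*

*Proof.* Suppose there is no such frame. By (F2), two completions that differ by one swap, say in vote $\ell$, have different winners $a$ and $b$. The swapped pair must be $\{a,b\}$, and it is a frame for $\ell$. Let $c$ be a third winner. We will keep $\{a,b\}$ a frame while making $c$ beat one of its members.

By Lemma 3(a) and (F2), we have the following.

> (∗) A frame $\{a,b\}$ for one voter survives when any other vote is replaced by an extension that orders $a$ and $b$ in the same way.

Let $O$ be the set of voters for whom $\{a,b\}$ is undetermined. In $O\setminus\{\ell\}$, let $k_a$ voters rank $a$ above $b$ and let $k_b$ do the opposite. Define
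$$O_a=\{i\in O: a\succ_i c,\ b\not\succ_i c\},\qquad O_b=\{i\in O: b\succ_i c,\ a\not\succ_i c\}.$$
These sets are disjoint and $k_a+k_b=|O|-1$. By symmetry, we may assume $|O_a|\le k_a$.

Using (∗), make $a$ and $b$ adjacent in every vote in $O$. Swapping them in these votes now affects no other margin. Choose $L$ with $O_a\subseteq L\subseteq O$ and $|L|=k_a$, and choose $j\in O\setminus L$. Let the voters in $L$ rank $a$ above $b$, and let the rest of $O$ rank $b$ above $a$. Then $\{a,b\}$ is a frame for $j$.

Next, use (∗) and (F1) to put $c$ above $b$ in every vote $i\ne j$ with $b\not\succ_i c$. If the vote ranks $a$ above $b$, we can put both $a$ and $c$ above $b$. If it ranks $b$ above $a$, the order $c,b,a$ is available unless $a\succ_i c$. But $a\succ_i c$ would give $b\not\succ_i a$ by transitivity, and hence $i\in O_a\subseteq L$, which is impossible for such a vote.

Finally, suppose $b\not\succ_j c$. Since $j\notin O_a$, we also have $a\not\succ_j c$. Raise $c$ and all $y\succ_j c$ above the frame in vote $j$, highest first. By Lemma 3(b) and our assumption, $\{a,b\}$ remains a frame.

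Now $c$ is above $b$ in every vote where $P$ allows it. Since $c$ is the Condorcet winner of some completion, $c$ beats $b$. This contradicts the definition of a frame. ∎

*Proof of Theorem 2.* For even $n$, close profiles cannot have different Condorcet winners, so (F2) gives $|W|=1$. For odd $n$, apply Lemma 5 and then Lemma 4, with $\mathcal S$ the set of all completions of the other votes. By (F1), every member of $T$ can be $\ell$'s favourite, so $T=W$. ∎

### 3.3 Condorcet–Plurality Voting Rule

**Theorem 6.** *For the Condorcet–plurality rule, Possible Winner is in P for arbitrary partial votes. The same holds if the candidate must win uniquely, or if plurality ties are broken by a fixed order.*

A *capacitated instance* consists of a partial profile $P$, a set $A_i$ of maximal elements of $P_i$ for each voter $i$, and an integer capacity $\kappa_z$ for each candidate $z$. An *assignment* $f$ chooses $f(i)\in A_i$ for every voter, and chooses each $z$ at most $\kappa_z$ times. Let $P^f$ be obtained from $P$ by placing $f(i)$ above all other candidates in vote $i$, for every $i$. The completions of the profiles $P^f$ are *admissible*. The instance is *safe* if every admissible completion has a Condorcet winner.

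**Theorem 7.** *Whether a capacitated instance is safe can be decided in polynomial time.*

In particular, by allowing all maximal elements and setting all capacities to $n$, we can decide whether every completion of $P$ has a Condorcet winner.

*Proof of Theorem 6 from Theorem 7.* Use (F3) to test whether $c$ can be the Condorcet winner, and if so answer Yes. Otherwise, $c$ can win only as a plurality winner in a completion with no Condorcet winner.

In such a completion, lift $c$ to the top of every vote in which it is maximal. No other candidate's margins or plurality score increase, and $c$ cannot become the Condorcet winner. So $c$ still wins.

Let $\kappa$ be the number of votes in which $c$ is maximal. Put $A_i=\{c\}$ for those votes, allow all maximal elements in the others, and set every capacity to $\kappa$. Then $c$ is a possible winner if and only if this instance is unsafe. For the two variants, give capacity $\kappa-1$ to each candidate whom $c$ must strictly outscore. ∎

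It remains to prove Theorem 7. The capacities couple the voters, so Theorem 2 applies to only one assignment at a time, and there may be exponentially many assignments.

For $x\ne y$, let
$$N_f(x,y)=|\{i: x\succ_i y\text{ or }f(i)=x\}|.$$
This is the number of votes of $P^f$ that force $x$ above $y$. We say that $x$ *blocks* $y$ under $f$ if $N_f(x,y)>n/2$. Let $W_f$ be the set of unblocked candidates. For odd $n$, (F3) shows that $W_f$ is the set of possible Condorcet winners of $P^f$.

We need two routine lemmas. They are marked ⋆ and proved in the appendix.

**Lemma 8 [⋆].** *Any two assignments are joined by a sequence of assignments in which, for consecutive terms $f$ and $g$, some completion of $P^f$ is close to some completion of $P^g$. Hence any two admissible completions are joined by a sequence of consecutively close admissible completions.*

**Lemma 9 [⋆].** *Let $S$ be a set of candidates of bounded size. Consider a polynomial time condition on the numbers $N_f(x,y)$ and $D_R(x,y)$ for $x,y\in S$. We can decide in polynomial time whether some assignment $f$ and some completion $R$ of $P^f$ satisfy it. For a given $a\in S$, we may also require that no candidate outside $S$ blocks $a$.*

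We first remove the dictators.

**Lemma 10.** *Let $n$ be odd. In polynomial time we can shrink the sets $A_i$ without changing whether the instance is safe, so that if it is safe, every remaining assignment satisfies $|W_f|\le2$.*

*Proof.* For each voter $\ell$ and each $x\in A_\ell$, find an assignment $f$ with $f(\ell)=x$ by maximum flow, if one exists. Let $T=W_f$. Mark $(\ell,x)$ if $T$ is an antichain of $P^f_\ell$ of size at least 3 and, in every admissible completion with $x$ first in vote $\ell$, the Condorcet winner is $\ell$'s favourite member of $T$.

To test the last condition, take each $e\in T$ and each $z\ne e$. Set $A_\ell=\{x\}$, refine $P^f_\ell$ by placing $e$ above the rest of $T$, and use Lemma 9 to ask whether $z$ can beat $e$.

After all the tests, delete $x$ from $A_\ell$ for every marked pair. This removes only completions that have a Condorcet winner, so safety is unaffected.

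Suppose the instance is safe and $|W_g|\ge3$. By Lemma 5, some completion of $P^g$ has a frame of size at least 3 for some voter $\ell$. Let $\mathcal S$ consist of the admissible completions of the instance obtained by removing voter $\ell$ and reducing $\kappa_{g(\ell)}$ by one. By Lemma 8, Lemma 4 applies to $P^g_\ell$ and $\mathcal S$. The resulting set $T$ equals $W_f$ for every assignment $f$ with $f(\ell)=g(\ell)$. So $(\ell,g(\ell))$ is marked, and $g$ is removed. ∎

In Lemmas 11–13, we assume that $n=2h+1$, that the instance is safe, and that $|W_f|\le2$ for every assignment $f$.

Fix candidates $a\ne b$. Let $Q_{ab}$ be the set of assignments under which nobody blocks $a$ and $a$ does not block $b$. For $f\in Q_{ab}$, candidate $a$ is the Condorcet winner in some completion of $P^f$ and loses to $b$ in another. Hence $W_f=\{a,e(f)\}$ for a unique $e(f)\ne a$, which we call the *partner* under $f$. Our aim is to show that, apart from two exceptional candidates, the partner is always the first choice of one of two fixed voters.

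**Lemma 11.** *If $f,g\in Q_{ab}$ have different partners, then some voter $i$ has $f(i)=e(f)$ and $g(i)=e(g)$.*

*Proof.* Write $e=e(f)$ and $e'=e(g)$, and suppose there is no such voter. Define
$$X=\{i: e\succ_i e',\ \text{or } f(i)=e,\ \text{or } (a\succ_i e'\text{ and }a\not\succ_i e)\},$$
$$X'=\{i: e'\succ_i e,\ \text{or } g(i)=e',\ \text{or } (a\succ_i e\text{ and }a\not\succ_i e')\}.$$
These sets are disjoint. Indeed, our supposition excludes the combination $f(i)=e$, $g(i)=e'$. Each of the other eight combinations contradicts either the partial order axioms or the maximality of $f(i)$ or $g(i)$. By symmetry, assume $|X|\le h$.

Complete $P^f$ so that $e$ is above $a$ wherever this is allowed, and $e'$ is above $e$ in every vote outside $X$. This is possible by (F1). For $i\notin X$, nothing forces $e$ above $e'$. If in addition $e$ may be above $a$, then $f(i)\ne a$ and $a\not\succ_i e$, so $a\not\succ_i e'$. Thus the order $e',e,a$ is consistent with $P^f_i$.

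In this completion, $e$ beats $a$ because $e\in W_f$, and $e'$ beats $e$. So no member of $W_f$ is the Condorcet winner, contradicting safety. ∎

When an assignment $f$ changes to $f'$, and a voter $i$ has $f(i)=x\ne y=f'(i)$, we say that $y$ *gains $i$ from $x$* and that $x$ *loses $i$ to $y$*.

**Lemma 12.** *Let $f,g\in Q_{ab}$, and let $i$ be a voter with $f(i)\ne g(i)$. There is $f'\in Q_{ab}$ with $f'(i)=g(i)$ and $f'(j)\in\{f(j),g(j)\}$ for all $j$, such that in the change from $f$ to $f'$:*

1. *every candidate gains at most two voters;*
2. *every $z\notin\{a,e(f)\}$ gains at most one voter from candidates other than $a$;*
3. *every $z\notin\{a,e(f')\}$ loses at most one voter to candidates other than $a$.*

*Proof.* Put $U_z=\{j:z\not\succ_j a\}$ for $z\ne a$, and $U_a=\{j:a\not\succ_j b\}$. Let $\beta_z=h-(n-|U_z|)$. An assignment lies in $Q_{ab}$ exactly when it gives each $z$ at most $\beta_z$ voters from $U_z$.

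The members of $Q_{ab}$ are therefore the integral flows in the following network. Each voter $j$ supplies one unit. For each $z\in A_j$, it has an arc to a node $z^\circ$ if $j\in U_z$, and to a node $z$ otherwise. There is an arc $z^\circ\to z$ of capacity $\beta_z$, and an arc from $z$ to the sink of capacity $\kappa_z$.

Among the $f'\in Q_{ab}$ with $f'(i)=g(i)$ and $f'(j)\in\{f(j),g(j)\}$ for all $j$, choose one that differs from $f$ on the fewest voters. The difference of the two flows decomposes into simple cycles in the residual network of $f$, each following the direction of that difference. Augmenting $f$ along the cycle $\Gamma$ through $i$ gives another eligible assignment. By minimality, this assignment is $f'$.

Since $\Gamma$ visits each of $z^\circ$ and $z$ at most once, $z$ gains at most one voter in $U_z$ and at most one outside $U_z$. The same holds for losses. This proves (1).

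Suppose $z\ne a$ gains two voters or loses two voters. Then $\Gamma$ visits both $z^\circ$ and $z$ without using the arc between them. So it enters $z^\circ$ from a voter and leaves it to a voter. The flow on $z^\circ\to z$ is therefore positive, and is the same under $f$ and $f'$.

If this flow were less than $\beta_z$, the arc would be residual in both directions. The nodes $z^\circ$ and $z$ split $\Gamma$ into two paths, each containing a voter. Closing the path that contains $i$ with the residual arc would give an eligible assignment with fewer changes. Hence the arc is saturated, which means
$$N_f(z,a)=N_{f'}(z,a)=h.$$

Now suppose $z$ gains two voters from candidates other than $a$. One of them, $j$, lies in $U_z$. Complete $P^f$ with $a$ as high as possible. Then $a$ is the Condorcet winner and beats $z$ by margin 1. In vote $j$, candidate $a$ is above $z$ but is not first. As $z$ is maximal in $P_j$, we may lift it to second place. Now $z$ beats $a$, and $a$ still beats everyone else. By safety, $z$ is the Condorcet winner, so $z=e(f)$. This proves (2). The same argument in $P^{f'}$ proves (3). ∎

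**Lemma 13.** *There are candidates $e,e'$ and a set $J$ of at most two voters such that every $p\in Q_{ab}$ satisfies*
$$W_p\subseteq\{a,e,e'\}\cup\{p(j):j\in J\}.$$

*Proof.* This is clear if at most one partner occurs. Otherwise, use Lemma 12 repeatedly to walk between two assignments with different partners. Some step, from $f$ to $g$ say, changes the partner from $e$ to $e'\ne e$. Let $J$ be the set of voters that $e'$ gains in this step. By Lemma 12(1), $|J|\le2$. By Lemma 11, one of these voters comes from $e$, and by Lemma 12(2), any other comes from $a$. Thus $f(j)\in\{a,e\}$ for all $j\in J$.

Let $p\in Q_{ab}$ have a partner $e''\notin\{e,e'\}$. We walk from $f_0=f$ towards $p$. As long as $e(f_s)=e$, Lemma 11 supplies a voter $i$ with $f_s(i)=e$ and $p(i)=e''$. Apply Lemma 12 to $f_s$, $p$ and $i$ to obtain $f_{s+1}$. Each step has two properties.

- By Lemma 12(2), $e''$ gains voters only from $e$ and $a$.
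- If the partner changes, it becomes $e''$. Indeed, by Lemma 11, $e$ loses a voter to the new partner, and by Lemma 12(3), that voter is $i$.

Each voter changes at most once during the walk, namely to its value under $p$. Since $e(p)\ne e$, the walk ends at some $f_r$ with partner $e''$.

Apply Lemma 11 to $g$ and $f_r$. It gives a voter $j$ with $g(j)=e'$ and $f_r(j)=e''$. We have $f(j)\ne e'$, because $e''$ gained no voter from $e'$ during the walk. Hence $j\in J$. Then $f(j)\in\{a,e\}$, so $j$ changed during the walk, and $p(j)=e''$. ∎

*Proof of Theorem 7.* An instance with no assignment is safe, and we can detect this by maximum flow.

Suppose $n$ is even. Take one admissible completion. If it has no Condorcet winner, the instance is unsafe. Otherwise, call its winner $a$. Close profiles cannot have different Condorcet winners, so by Lemma 8 the instance is safe exactly when $a$ is the Condorcet winner of every admissible completion. We test this by applying Lemma 9 to each pair $\{a,z\}$.

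Suppose $n$ is odd. Apply Lemma 10, and report "safe" if no assignment remains. Otherwise, report "safe" exactly when the following three tests succeed.

1. One arbitrarily chosen assignment $f$ has $W_f\ne\emptyset$.
2. There are no distinct candidates $a,b,d$ and assignment $f$ under which $b$ is the only candidate blocking $a$, and $d$ blocks $b$.
3. For all $a\ne b$, there are candidates $e,e'$ and a set $J$ of at most two voters with the following property: for every $f\in Q_{ab}$, every completion of $P^f$ has a Condorcet winner in $\{a,e,e'\}\cup\{f(j):j\in J\}$.

Test 2 takes one application of Lemma 9 per triple. For Test 3, try all $e,e',J$. To search for a violation, enumerate the first choices of the voters in $J$ and restrict their sets $A_j$ accordingly. Also enumerate one opponent for each of the at most five listed candidates. Then ask whether some $f\in Q_{ab}$ has a completion in which each listed candidate loses to its opponent. This is an application of Lemma 9 with $|S|\le11$. So the algorithm runs in polynomial time.

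In the forward direction, suppose the instance is safe. Test 1 succeeds, and Test 3 succeeds by Lemma 13. If Test 2 failed, we could complete $P^f$ with $a$ as high as possible. Then $a$ would beat everyone except $b$, while $b$ would beat $a$ and $d$ would beat $b$. This completion would have no Condorcet winner.

In the reverse direction, suppose all three tests succeed. Let $f$ be an assignment with some $a\in W_f$. If $a$ blocks every other candidate, it is the Condorcet winner of every completion of $P^f$. Otherwise, $f\in Q_{ab}$ for some $b$, and Test 3 shows that every completion of $P^f$ has a Condorcet winner.

It remains to exclude an assignment $g$ with $W_g=\emptyset$. If one exists, Test 1 and Lemma 8 give assignments $f,g$ with $W_f\ne\emptyset=W_g$, and close completions $R$ of $P^f$ and $R'$ of $P^g$. By the previous paragraph, $R$ has a Condorcet winner $a$. At most one candidate beats $a$ in $R'$, so at most one blocks $a$ under $g$. Since $W_g$ is empty, exactly one candidate $b$ blocks $a$, and some $d$ blocks $b$. Two candidates cannot block each other, so $d\ne a$. This contradicts Test 2. Hence the instance is safe. ∎

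## 4 Conclusion

Condorcet consistency places no limit on the number of undetermined pairs that a rule can handle in polynomial time. The requirement to elect only unbeaten candidates in acyclic elections does impose a limit: it makes Possible Winner NP-hard, under Turing reductions, at two pairs per vote.

It would be useful to have a fast algorithm for Condorcet–plurality. We also leave open whether Theorem 6 holds with veto in place of plurality. Our proof uses the fact that whether $z$ blocks $a$ depends only on the voters assigned to $z$, and this fails when last places are assigned.

## Appendix

*Proof of Lemma 8.* Given assignments $f\ne g$, draw an arc $f(i)\to g(i)$ for each voter on whom they differ. Choose a simple directed cycle if there is one, and otherwise a maximal directed path. Let $f'$ agree with $g$ on the chosen voters and with $f$ on the rest.

Only the last candidate of a path is chosen more often under $f'$ than under $f$, and only once more. That candidate has an incoming arc and no outgoing arc, so $g$ chooses it at least as often as $f'$ does. Thus $f'$ is an assignment.

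Complete $P^f$ with $g(i)$ in second place in each chosen vote, which is possible because $g(i)$ is maximal in $P_i$. Swap the first two candidates in these votes. The result is a completion of $P^{f'}$. Each candidate moves up at most once and down at most once, so the two completions are close.

Repeat until $g$ is reached. The second statement follows by applying (F2) within each $P^f$. ∎

*Proof of Lemma 9.* We combine the enumeration used for boundedly many candidates [12] with the flow used for plurality [5].

The *type* of voter $i$ is the restriction of $P_i$ to $S$. Consider triples $(\tau,z,\pi)$, where $\tau$ is a type, $z\in S\cup\{*\}$, and $\pi$ is a linear extension of $\tau$ that starts with $z$ if $z\in S$. Here $*$ stands for a first choice outside $S$. A *table* specifies, for each triple, how many voters have type $\tau$, first choice $z$ and order $\pi$ on $S$. We consider only tables with the correct total for each type.

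The number of triples is bounded, so there are polynomially many tables. A table determines $N_f(x,y)$ and $D_R(x,y)$ for all $x,y\in S$. We keep the tables that satisfy the given condition.

By (F1), a table is realized exactly when some assignment gives each $z\in S$ the prescribed number of voters of each type. This is a flow problem with lower bounds. Each voter $i$, of type $\tau$, supplies one unit and has the following arcs:

- for each $z\in A_i\cap S$, an arc to a node $(\tau,z)$, which must pass exactly the prescribed amount to $z$;
- for each $z\in A_i\setminus S$, an arc to $z$.

Each candidate $z$ has an arc of capacity $\kappa_z$ to the sink.

To prevent $z\notin S$ from blocking $a$, route the arcs into $z$ from voters with $z\not\succ_i a$ through one additional arc of capacity $\lfloor n/2\rfloor-|\{i:z\succ_i a\}|$. A negative capacity means that there is no solution. The integral feasible flows are exactly the required assignments, and their existence can be decided in polynomial time. ∎
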